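# The Exact Optimal Learning Curve for Identifying Wiener Systems from Private and Tampered Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the identification of a $d$-dimensional Wiener system when each input–output record reaches the estimation center as one differentially private bit, which an attacker may flip. For Gaussian regressors and a Gaussian prior, we determine the exact limit, as $d\to\infty$, of the smallest mean-square error that any adaptive scheme can reach with $\tau d^2$ bits. The limit solves a scalar differential equation in $\tau$. The output nonlinearity and the noise are arbitrary, so deterministic systems and binary sensors are included. A recursive algorithm attains the limit, and every scheme has exponentially small probability of beating it. The result also covers messages of any fixed number of bits, locally private messages over arbitrary finite alphabets, and heterogeneous multi-agent systems. For a noiseless binary sensor, pure differential privacy or two-sided tampering changes the optimal error from order $\tau^{-2}$ to order $\tau^{-1}$.

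**Keywords:** system identification, binary observation, differential privacy, data tampering attacks, optimal learning curve

## 1 Introduction

Identification from binary data is needed whenever sensors are coarse or bandwidth is scarce. Consistent algorithms and their convergence rates are known for linear and Wiener systems [1–3]. These results describe particular algorithms once the estimate is close to the truth. A designer also needs to know the best accuracy that a given number of bits can buy, including the bits spent while the estimate is still poor.

Privacy and security make this question harder. Wang, Ke, Guo and Zhao [4] combined one-bit transmission, differential privacy and bit-flipping attacks in one model. They reported the rate $O(1/k)$ both with and without privacy, and concluded that privacy costs little. Guo et al. [5] and Guo and Zhang [6] studied tampering under non-persistent excitation. To measure the cost of privacy, however, one has to compare optimal schemes.

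Lower bounds for interactive schemes under privacy or communication constraints are known up to constant factors in many models [7–10]. Local optimality in fixed dimension is studied in [11, 12]. Bounds based on Fisher information credit each message with what it could reveal if the parameter were already known. They therefore miss the transient, and they do not apply to deterministic systems. For noiseless regression with limited memory, lower bounds on the order of the sample size were proved in [13, 14]. Exact high-dimensional errors are known for unconstrained data [15] and within the class of first-order methods [16]. Differential equations for optimized online rules go back to Kinouchi and Caticha [17] and Opper [18]. To our knowledge, an exact optimal learning curve for these systems, over all adaptive one-bit or locally private schemes, has not been obtained.

We obtain this curve for the channel of [4], with privacy extended from the output to the whole record. The main contributions are as follows.

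- For every output law, the optimal mean-square error after $\tau d^2$ messages converges to the solution of
$$v'(\tau)=-v(\tau)^2\,\mathcal I(v(\tau)),\qquad v(0)=1.\tag{1}$$
For one-bit messages, $\mathcal I$ is an explicit supremum over three real numbers. Compared with [7–10], the error is determined exactly, transient included.
- The lower bound holds for all sequentially adaptive schemes, with unlimited memory and computation at the center. Compared with [16–18], no form of the algorithm is assumed. No smoothness of the sensor or the quantizer is assumed either.
- A recursive algorithm attains (1). This gives the exact cost of privacy and tampering, and it extends to agents with different sensors, privacy levels and attackers.

Section 2 formulates the problem. Section 3 gives the algorithm, its convergence and privacy, its optimality, and the consequences. Section 4 evaluates an example, and Section 5 concludes.

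## 2 Problem Formulation

### 2.1 System model

Consider the Wiener system
$$y_k\sim\mathsf K(\,\cdot\mid\varphi_k^T\theta),\qquad k\ge1,\tag{2}$$
where $\theta\in\mathbb R^d$ is unknown and $\mathsf K$ is a known Markov kernel from $\mathbb R$ to $\mathbb R$ that does not depend on $d$. Examples are the deterministic system $y_k=\varphi_k^T\theta$ of [4], its noisy version, and the binary sensor $y_k=I_{\{\varphi_k^T\theta\le C_0\}}$.

**Assumption 1.** The regressors $\varphi_k\sim N(0,I_d)$ and the parameter $\theta\sim N(0,I_d/d)$ are independent. Given them, the outputs are independent.

#### 2.1.1 Differential privacy

The record $(\varphi_k,y_k)$ is known only at the sensor.

**Definition 1.** A randomized map $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(\mathcal M(z)\in A)\le e^\epsilon\,\mathbb P(\mathcal M(z')\in A)+\delta$ for all records $z,z'$ and all events $A$. Here $\epsilon>0$ and $\delta\in[0,1]$. The value $\delta=1$ means no privacy.

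**Remark 1.** In [4] the center knows the regressors. An eavesdropper who also knows them can run the center's algorithm and then reconstruct every output $\varphi_k^T\theta$. For this reason we protect the regressor too.

#### 2.1.2 Binary-valued observation

The sensor sends $s_k^0=1$ with probability $\alpha_k(\varphi_k,y_k)$, and $s_k^0=0$ otherwise. The center chooses the Borel function $\alpha_k$. If $\underline\alpha$ and $\bar\alpha$ are its infimum and supremum, the bit is $(\epsilon,\delta)$-private exactly when
$$\bar\alpha\le e^\epsilon\underline\alpha+\delta,\qquad 1-\underline\alpha\le e^\epsilon(1-\bar\alpha)+\delta.\tag{3}$$

#### 2.1.3 Data tampering attacks

As in [4], the center receives $s_k$ through independent flips with known probabilities
$$\mathbb P(s_k=0\mid s_k^0=1)=p,\qquad \mathbb P(s_k=1\mid s_k^0=0)=q.\tag{4}$$

A *mechanism* $Q$ assigns to each input $z$ in a Euclidean space the probabilities $Q_s(z)$ of the received symbols $s$, which range over a finite set. The *binary class* consists of the mechanisms allowed by (3) and (4). Our proofs use only two of its properties.

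**Assumption 2.** The class $\mathcal C$ of allowed mechanisms is closed under randomized preprocessing of the input. There is $B<\infty$ such that $\sum_s\sup_zQ_s(z)\le B$ for all $Q\in\mathcal C$.

The binary class has $B=2$. All $b$-bit mechanisms form a class with $B=2^b$. All $(\epsilon,0)$-private mechanisms, with alphabets of any finite size, form a class with $B=e^\epsilon$.

### 2.2 Problem of interest

A *scheme* chooses at time $k$ a mechanism in $\mathcal C$, as a function of $s_1,\dots,s_{k-1}$ and independent public randomness. The mechanism is applied to $(\varphi_k,y_k)$. The estimate $\hat\theta_k$ is any function of $s_1,\dots,s_k$ and the public randomness. For $\tau>0$ define
$$\mathrm{MSE}_d(\tau)=\inf_{\text{schemes}}\mathbb E\|\hat\theta_{\lfloor\tau d^2\rfloor}-\theta\|^2.$$
We address three problems.

- Find $\lim_{d\to\infty}\mathrm{MSE}_d(\tau)$ and a recursive algorithm that attains it.
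- Determine the effect of privacy and tampering on this limit.
- Extend the answer to multi-agent systems.

## 3 Main Results

### 3.1 Algorithm

**Definition 2.** Let $\kappa\in\mathbb R$ and $\rho>0$. Let $X,Z_0\sim N(0,1)$ and $Z\sim N(0,I_N)$ be independent. Draw $Y\sim\mathsf K(\cdot\mid\kappa X+\rho Z_0)$ and $S\sim Q(X,Y,Z)$. The *gain* of $Q$ is
$$\rho^{-2}\,\mathbb E\big\|\mathbb E[Z_0Z\mid S]\big\|^2=\mathbb E\big\|\mathbb E[\xi Z\mid S]\big\|^2,\qquad \xi=\xi(X,Y)=\rho^{-1}\mathbb E[Z_0\mid X,Y].\tag{5}$$
Let $\mathcal I(\kappa,\rho)$ be its supremum over $N\ge1$ and $Q\in\mathcal C$. For $v\in(0,1]$ put $\mathcal I(v)=\mathcal I(\sqrt{1-v},\sqrt v)$, and for $J\ge1$ put $H(J)=\mathcal I(1/J)$.

Here $\kappa X$ represents the predictable part of $\varphi^T\theta$, and $\rho Z_0$ the prediction error.

**Lemma 1.** Under Assumption 2:

(a) $\rho^2\mathcal I(\kappa,\rho)\le3B$, and $\rho\sqrt{\mathcal I(\kappa,\rho)}$ is locally Lipschitz.

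(b) $\mathcal I(v)$ is nonincreasing.

(c) Equation (1) has a unique solution $v:[0,\infty)\to(0,1]$, and $\int_1^{J_1}dJ/H(J)>\tau$ whenever $J_1>1/v(\tau)$.

**Proof.** (a) Let $\mu_s=\sup Q_s$, $\varpi_s=\mathbb P(S=s)/\mu_s$ and $b_s=\mathbb E[Z_0ZI_{\{S=s\}}]/\mu_s$. We omit symbols of probability zero; they are the same for all $(\kappa,\rho)$. The gain is $\rho^{-2}\sum_s\mu_s\|b_s\|^2/\varpi_s$. Testing $b_s$ against unit vectors and using Hölder's inequality gives $\|b_s\|\le\sqrt3\,\varpi_s^{3/4}$. This proves the bound.

Differentiating the Gaussian density of $\kappa X+\rho Z_0$ given $X$ inserts $\rho^{-1}$ times a fixed polynomial in $(X,Z_0)$ into these expectations. By the same inequality, the derivatives of $\varpi_s$ and $b_s$ have norm at most $C\varpi_s^{3/4}/\rho$. Hence the derivatives of $b_s/\sqrt{\varpi_s}$ are bounded by $C/\rho$, and those of the vector $(\sqrt{\mu_s}\,b_s/\sqrt{\varpi_s})_s$ by $C\sqrt B/\rho$. Take the norm and then the supremum over $Q$.

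(b) Let $v'<v$, and mark the variables at level $v'$ by primes. Form a standard normal $X$ from $X'$ and independent noise, with correlation $\kappa/\kappa'$. Define $Z_0$ by $\kappa X+\rho Z_0=\kappa'X'+\rho'Z_0'$. Then $X,Z_0$ are independent standard normals, and $\mathbb E[Z_0'/\rho'\mid X,Z_0]=Z_0/\rho$. So every mechanism at level $v$ can be simulated at level $v'$ with the same gain.

(c) For $J=1/v$, equation (1) reads $J'=H(J)$. The function $H$ is continuous and nondecreasing, and $H(J)\le3BJ$. If $H(1)>0$, separate variables. If $H(1)=0$, then (a) gives $H(J)\le C(J-1)$ near $1$. Thus $J\equiv1$ and the integral is infinite. $\square$

**Proposition 1.** For the binary class,
$$\mathcal I(v)=\sup_{\underline\alpha,\bar\alpha,c}\frac{(1-p-q)^2(\bar\alpha-\underline\alpha)^2\big(\mathbb E[\xi Z_1I_{\{\xi Z_1>c\}}]\big)^2}{\bar s(1-\bar s)},\tag{6}$$
where $\bar s=q+(1-p-q)\big(\underline\alpha+(\bar\alpha-\underline\alpha)\mathbb P(\xi Z_1>c)\big)$. The supremum is over $c\in\mathbb R$ and $0\le\underline\alpha\le\bar\alpha\le1$ satisfying (3), with $0/0=0$.

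**Proof.** A sensor rule $\alpha$ has gain $(1-p-q)^2\|\mathbb E[\alpha\xi Z]\|^2/(\bar s(1-\bar s))$, where $\bar s=\mathbb P(S=1)$. Rotate $Z$ so that $\mathbb E[\alpha\xi Z]$ points along the first axis. Fix $\underline\alpha$, $\bar\alpha$ and $\mathbb E\alpha$. By the Neyman–Pearson lemma, $\mathbb E[\alpha\xi Z_1]$ is maximized by a threshold rule in $\xi Z_1$.

The only possible atom of $\xi Z_1$ is $0$. Randomizing there leaves the numerator unchanged, and the denominator is concave in the randomization. So one of the choices $c=0$ and $c\uparrow0$ is at least as good. $\square$

**Algorithm 1** (a recursive algorithm with $L$ stages)

Set $\Delta=\tau/L$, $v_0=1$ and $\hat\theta_0=0$. For $j=0,\dots,L-1$:

1. Choose $Q^j\in\mathcal C$ whose gain at $(\kappa,\rho)=(\sqrt{1-v_j},\sqrt{v_j})$ is $I_j\ge\mathcal I(v_j)-\Delta$. In that model put $\psi_j(s)=\mathbb E[\xi Z\mid S=s]\in\mathbb R^N$, with value $0$ on null symbols. Set $1/v_{j+1}=1/v_j+\Delta I_j$. These choices do not depend on $d$.
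2. Let $u$ be the direction of the current estimate, or a uniformly random unit vector if the estimate is $0$.
3. At each of the next $\lfloor\Delta d^2\rfloor$ times $k$, draw a public, uniformly random orthonormal frame $V_k\in\mathbb R^{d\times N}$ in $u^\perp$. Apply $Q^j$ to $(u^T\varphi_k,y_k,V_k^T\varphi_k)$ and update
$$\hat\theta_k=\hat\theta_{k-1}+\frac{v_{j+1}}d\,V_k\psi_j(s_k).\tag{7}$$

Output the projection $\hat\theta$ of the last estimate onto the unit ball.

For the binary class one can take $N=1$. The sensor compares $\xi(u^T\varphi_k,y_k)\,V_k^T\varphi_k$ with a threshold and randomizes the answer.

### 3.2 Convergence analysis

**Theorem 1.** Under Assumptions 1 and 2, for fixed $L$, the output of Algorithm 1 satisfies $\|\hat\theta-\theta\|^2\to v_L$ in probability and in mean as $d\to\infty$. The same holds for every deterministic sequence of parameters with $\|\theta\|\to1$. Moreover, $v_L\to v(\tau)$ as $L\to\infty$.

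**Proof.** We show by induction that the estimate $m$ at the start of stage $j$ satisfies
$$\|m\|^2\to1-v_j,\qquad m^T\theta\to1-v_j\quad\text{in probability}.\tag{8}$$
This is clear for $j=0$. Write $\theta=\kappa u+\rho w$ with a unit vector $w\perp u$. By (8), $(\kappa,\rho)\to(\sqrt{1-v_j},\sqrt{v_j})$. If $v_j=1$, this holds because $m=0$ and $u$ is random.

Condition on $\theta$ and $u$. The vectors $D_k=V_k\psi_j(s_k)$ of this stage are independent, identically distributed and bounded. Given $V_k$, the variables $Z_0=w^T\varphi_k$ and $Z=V_k^T\varphi_k$ have cross-covariance $t=V_k^Tw$. For $\|t\|\le1/2$, Mehler's formula shows that their density relative to the independent case is $1+Z_0t^TZ+O(\|t\|^2)$ in $L^2$. Since $\psi_j$ is bounded, for all $t$ we have
$$\mathbb E[\psi_j(s_k)\mid V_k]=\mathbb E\big[\psi_j(S)(1+Z_0t^TZ)\big]+O(\|t\|^2),$$
where the right side refers to Definition 2 at $(\kappa,\rho)$. Those expectations are continuous in $(\kappa,\rho)$ by the proof of Lemma 1.

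Now $\mathbb Et=0$, $\mathbb Ett^T=I/(d-1)$ and $\mathbb E\|t\|^3=O(d^{-3/2})$. By rotational symmetry, $\mathbb ED_k$ is parallel to $w$. Therefore
$$\mathbb ED_k=\frac{\sqrt{v_j}\,I_j+o(1)}d\,w,\qquad\mathbb E\|D_k\|^2=I_j+o(1),\qquad\|\mathrm{Cov}(D_k)\|=O(1/d).$$
The last bound follows from $|z^TD_k|\le C\|V_k^Tz\|$.

Let $\Xi=d^{-1}\sum_kD_k$, summed over the stage. Both $w^T\Xi$ and $\|\Xi-\mathbb E\Xi\|^2$ have variance $O(1/d)$. Hence
$$\theta^T\Xi\to\Delta I_jv_j,\qquad\|\Xi\|^2\to\Delta^2I_j^2v_j+\Delta I_j=\Delta I_jv_j/v_{j+1}.$$
The new estimate is $m+v_{j+1}\Xi$, with $\Xi\perp m$. Since $v_j-v_{j+1}=\Delta I_jv_jv_{j+1}$, it satisfies (8) for $j+1$.

Thus the squared error tends to $v_L$ in probability, and the projection is inactive with probability tending to one. The projection also gives uniform integrability.

If $H(1)=0$, then $v_L=1=v(\tau)$. Otherwise $1/v_L\le e^{3B\tau}$, and uniform continuity of $H$ gives $\int_1^{1/v_L}dJ/H(J)\to\tau$. Hence $v_L\to v(\tau)$. $\square$

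### 3.3 Privacy analysis

**Theorem 2.** For the binary class, the whole sequence of sent bits, received bits and estimates of Algorithm 1 is $(\epsilon,\delta)$-differentially private with respect to replacing any one record.

**Proof.** Fix all records except the $k$th. The history before time $k$ does not depend on that record. Given the history, $s_k^0$ is private by (3). Everything later is a randomized function of the history and $s_k^0$. $\square$

### 3.4 Optimality of the algorithm

The probability that a scheme succeeds is a function of $\theta$. We measure this function by its averages against all Gaussian laws, and bound how fast that norm grows as we go backward in time. A bound on the norm forces the likelihood of every message to be almost linear on each of polynomially many cells. A Kalman-type filter then dominates the true posterior. Stopping at atypical histories is a device from memory lower bounds [19, 13]; see also [14]. The filter resembles the Gaussian approximation in [18], but here it gives an upper bound.

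**Lemma 2** (Pinelis [20], Bernstein form of Theorem 3.4). Let $M_j$ be a martingale in a separable Hilbert space, with $M_0=0$. Suppose that its increments have norm at most $c$ and that their conditional second moments sum to at most $V$. Then $\mathbb P(\max_j\|M_j\|\ge r)\le2\exp\big(-r^2/(2V+2cr/3)\big)$.

Fix $\eta\in(0,1/100]$, $\Lambda>0$, and $\Psi\in C^2(\mathbb R)$ with $0\le\Psi'\le1$ and $\Psi''$ bounded. Suppose that
$$\Psi'(\ln J)\,\mathcal I(\kappa,\rho)\le\Lambda J\quad\text{whenever }\kappa\ge0,\ J\rho^2\ge1-5\eta,\ |\kappa^2+\rho^2-1|\le\eta.\tag{9}$$
These objects will be chosen in the proof of Theorem 3. Below, $d$ is large, and constants depend only on $B,\eta,\Lambda$ and $\sup|\Psi''|$. A quantity is *negligible* if it is $O(d^{-l})$ for every fixed $l$.

Let $g_{m,P}$ be the density of $N(m,P^{-1})$. Put $a=\lfloor\eta d\rfloor$ and $J(P)=\operatorname{tr}P/d^2$. For a Borel function $W\ge0$ define
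$$\Phi(P)=e^{a\Psi(\ln J(P))}\Big(\frac{\operatorname{tr}P}{d(\det P)^{1/d}}\Big)^{\eta a},\qquad\|W\|_*=\sup_{m,\,P\succ0}\frac{\int Wg_{m,P}}{\Phi(P)}.$$

We use two elementary facts. First, by Jensen's inequality, for $\lambda>0$,
$$\det(I+\lambda P^{-1})\ge\Big(1+\frac{\lambda}{dJ(P)}\Big)^d.\tag{10}$$
Second, suppose that a measure $\nu$ satisfies $\int e^{-\lambda\|x-z\|^2/2}d\nu\le(1+\lambda/(dJ))^{-d'/2}$ for all $\lambda>0$. Integrating against $\lambda^{l-1}d\lambda/(2^l(l-1)!)$ gives
$$\int\|x-z\|^{-2l}d\nu\le\Big(\frac{dJ}{d'-2l}\Big)^l\quad\text{for integers }1\le l<d'/2.\tag{11}$$

**Lemma 3.** (a) The supremum defining $\|W\|_*$ may be restricted to *balanced* matrices, meaning $P\succeq\frac{\eta\operatorname{tr}P}{2d}I$.

(b) If $W$ is at most the indicator of a ball of radius $\sqrt{v_*}$, then $\|W\|_*\le e^{-a\Psi(\ln J_*)}$, where $J_*=(1-2\eta)/v_*$.

**Proof.** (a) Let $P_t$ be obtained by raising to $t$ the $N_t$ eigenvalues of $P$ that are below $t$. For almost every $t$,
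$$\frac{\partial}{\partial t}\ln\Phi(P_t)\le N_t\Big(\frac{2a}{\operatorname{tr}P_t}-\frac{\eta a}{td}\Big).$$
This is nonpositive until $P_t$ becomes balanced. Since $P_t\succeq P$, the density $g_{m,P}$ is a mixture of densities $g_{m',P_t}$.

(b) By (10), a Gaussian law satisfies the hypothesis of (11) with $d'=d$. Taking $l=a$ gives $\int Wg_{m,P}\le\min\{1,(J(P)/J_*)^a\}$. Since $0\le\Psi'\le1$, this is at most $e^{a\Psi(\ln J(P))-a\Psi(\ln J_*)}$. The second factor of $\Phi$ is at least one. $\square$

For the next two lemmas, fix a balanced $P_0$ with $\operatorname{tr}P_0=d^2$. Call a measure $d\nu=Wg_{m,P}\,dx/\Phi(P)$ *regular* if
$$\|W\|_*\le1,\qquad\|m\|\le d^{-0.49},\qquad P\succeq P_0,\qquad\operatorname{tr}(P-P_0)\le d^{1.01}.$$
Its total mass is at most one. The two lemmas do not use (9), so they hold with the same constants for every translate of $\Psi$.

**Lemma 4.** There is a symmetric matrix $\Sigma$ with $\|\Sigma\|_F\le Cd^{-1/2}$ such that every regular $\nu$ has the following properties.

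(a) For each vector $z$, $|z^T(x-m)|\le d^{-0.49}\|z\|$ outside a set of negligible measure.

(b) For each symmetric $T$, $|x^TTx-\operatorname{tr}(T\Sigma)|\le2d^{-0.8}\|T\|_F$ outside a set of negligible measure.

(c) For each fixed $l$, $\sup_z\int\|x-z\|^{-2l}d\nu\le C_l$.

(d) If $(m,P)=(0,P_0)$, then $1-5\eta\le\|x\|^2\le8/\eta$ outside a set of negligible measure.

**Proof.** A linear or quadratic exponential tilt of $g_{m,P}$ is a multiple of another Gaussian density. Hence $\|W\|_*\le1$ gives
$$\int e^{z^T(x-m)}d\nu\le e^{z^TP^{-1}z/2}\le e^{\|z\|^2/(\eta d)},$$
and Chernoff's bound proves (a). Put $\Theta(P)=\ln\Phi(P)-\frac12\ln\det P$. In the same way,
$$\int e^{-(x-z)^TA(x-z)/2}d\nu\le e^{\Theta(P+A)-\Theta(P)},\tag{12}$$
provided that either $A\succeq0$, or $z=m$ and $P+A\succ0$.

For $A=\lambda I$, (10) bounds the right side by $(1+\lambda/(dJ(P)))^{-(d-2a)/2}$. Then (11) proves (c). With $l=a$ and $(m,P)=(0,P_0)$, it gives $\nu(\|x\|^2<1-5\eta)\le((1-5\eta)/(1-4\eta))^a$. For $A=-\eta dI/4$ we have $P_0+A\succeq P_0/2$, so (12) gives $\int e^{\eta d\|x\|^2/8}d\nu\le2^d$. This proves (d).

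For (b), compute
$$-2\nabla\Theta(P)=\Big(1+\frac{2\eta a}d\Big)P^{-1}-\frac{2a(\Psi'(\ln J(P))+\eta)}{\operatorname{tr}P}\,I,$$
and let $\Sigma$ be its value at $P_0$. Then $\|\Sigma\|_F\le Cd^{-1/2}$. On the convex set $\{P\succeq\eta dI/4,\ \operatorname{tr}P\ge d^2/2\}$,
$$|\nabla^2\Theta(P)[A,A]|\le C\|A\|_F^2/d^2+Ca(\operatorname{tr}A)^2/d^4\le C\|A\|_F^2/d^2.$$
In particular, $\|2\nabla\Theta(P)+\Sigma\|_F\le Cd^{-0.99}$ for regular $\nu$. Let $\|T\|_F=1$ and apply (12) with $z=m$ and $A=\mp2d^{0.9}T$. Taylor's formula gives
$$\int\exp\Big(\pm d^{0.9}\big[(x-m)^TT(x-m)-\operatorname{tr}(T\Sigma)\big]\Big)d\nu\le C.$$
So the bracket has absolute value at most $d^{-0.8}$ outside a negligible set. By (a), $|2m^TT(x-m)+m^TTm|\le3d^{-0.98}$ outside a negligible set. This proves (b). $\square$

Fix a unit vector $u$ and put $\Pi=I-uu^T$. A *cell* is a set
$$D=\{x:\ \rho^2-2/d\le\|x\|^2\le\rho^2-1/d,\ \ |u^Tx-t_0|\le1/d\},$$
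where $1-5\eta\le\rho^2\le9/\eta$ and $|t_0|\le d^{-0.49}$.

Let $f(\varphi,t)$ be a bounded Borel function. We write $\mathbb E_0$, $\langle\cdot,\cdot\rangle_0$ and $\|\cdot\|_0$ for the expectation, inner product and $L^2$ norm when $t=\rho\zeta$ and $(\varphi,\zeta)\sim N(0,I_{d+1})$. Define
$$b(f)=\frac{\mathbb E_0[f\zeta\varphi]}\rho,\qquad T(f)=\frac{\mathbb E_0[f(\zeta^2-1)(\varphi\varphi^T-I)]}{2\rho^2},$$
$$\mathcal Gf(x)=\mathbb Ef(\varphi,\varphi^Tx),\qquad\mathcal Lf(x)=\mathbb E_0f+t_0u^Tb(f)+\operatorname{tr}(T(f)\Sigma)+x^T\Pi b(f),$$
and $\mathcal R=\mathcal G-\mathcal L$. These maps are linear in $f$, with $\mathcal L1=1$ and $\mathcal R1=0$. The next lemma is the key step. It requires no regularity of $f$.

**Lemma 5.** For every cell $D$, every regular $\nu$ and every bounded Borel $f$, the set $\{x\in D:|\mathcal Rf(x)|>d^{-0.7}\|f\|_0\}$ has negligible $\nu$-measure, uniformly in these choices.

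**Proof.** Write $\bar x=x/\rho$. Let $\phi_\varsigma$ be the $N(0,\varsigma^2)$ density, where $0<\varsigma^2\le1/(d\rho^2)$. Set
$$U_x=\frac{\phi_\varsigma(\zeta-\varphi^T\bar x)}{\phi_1(\zeta)},\qquad\bar U_x=1+\zeta\varphi^T\bar x+\tfrac12(\zeta^2-1)\big((\varphi^T\bar x)^2-\|\bar x\|^2\big).$$
Then $\langle f,U_x\rangle_0=\mathbb Ef(\varphi,\varphi^Tx+\rho\varsigma\zeta)$ and $\langle f,\bar U_x\rangle_0=\mathbb E_0f+x^Tb(f)+x^TT(f)x$.

For $x,x'\in D$ put $t=\bar x^T\bar x'$, $w=1-\|\bar x\|^2-\varsigma^2$ and $w'=1-\|\bar x'\|^2-\varsigma^2$. Both $w$ and $w'$ lie in $[0,3/d]$. The average over $\varphi$ of $\phi_\varsigma(\zeta-\varphi^T\bar x)\phi_\varsigma(\zeta-\varphi^T\bar x')$ is the value at $(\zeta,\zeta)$ of the centered normal density with variances $1-w$, $1-w'$ and covariance $t$. Dividing by $\phi_1(\zeta)$ and integrating gives
$$\langle U_x,U_{x'}\rangle_0=\big((1-t)^2-ww'\big)^{-1/2}.$$
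The integral converges because
$$(1-t)^2-ww'\ge\Big(1-t-\frac{w+w'}2\Big)^2=\frac{(\|\bar x-\bar x'\|^2+2\varsigma^2)^2}4.$$
Gaussian moments give $\langle U_x,\bar U_{x'}\rangle_0=\langle\bar U_x,\bar U_{x'}\rangle_0=1+t+t^2$. Therefore
$$\mathcal K(x,x'):=\langle U_x-\bar U_x,U_{x'}-\bar U_{x'}\rangle_0=\big((1-t)^2-ww'\big)^{-1/2}-1-t-t^2.$$
We always have $|\mathcal K|\le3+C\|x-x'\|^{-2}$. For $|t|\le1/2$ we have $|\mathcal K|\le C(|t|^3+d^{-2})$.

By Lemma 4(a), $|t|\le Cd^{-0.49}$ outside a set of negligible $\nu\otimes\nu$-measure. On the exceptional set, apply the Cauchy–Schwarz inequality and Lemma 4(c). For every fixed even $l$ we obtain $\iint_{D\times D}\mathcal K^l\,d\nu\,d\nu\le C_ld^{-1.47l}$. Passing to tensor powers,
$$\int_D\langle f,U_x-\bar U_x\rangle_0^l\,d\nu=\Big\langle f^{\otimes l},\int_D(U_x-\bar U_x)^{\otimes l}d\nu\Big\rangle\le\|f\|_0^l\Big(\iint_{D\times D}\mathcal K^l\,d\nu\,d\nu\Big)^{1/2}\le C_l\,d^{-0.735l}\|f\|_0^l.$$

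Let $\varsigma\to0$. For each $\varphi\ne0$, the image of $\nu$ under $x\mapsto\varphi^Tx$ has a density. Also $f(\varphi,\cdot)*\phi_{\rho\varsigma}\to f(\varphi,\cdot)$ boundedly and almost everywhere. Hence $\langle f,U_x\rangle_0\to\mathcal Gf(x)$ in $L^1(\nu)$, and the moment bound passes to the limit.

By Markov's inequality with $l$ arbitrary, $|\mathcal Gf(x)-\langle f,\bar U_x\rangle_0|\le d^{-0.71}\|f\|_0$ on $D$ outside a negligible set. Finally,
$$\langle f,\bar U_x\rangle_0-\mathcal Lf(x)=(u^Tx-t_0)u^Tb(f)+x^TT(f)x-\operatorname{tr}(T(f)\Sigma).$$
Since $\|b(f)\|+\|T(f)\|_F\le C\|f\|_0$, Lemma 4(b) completes the proof. $\square$

Now fix a scheme with $k$ messages and a target $v_*>0$, and condition on the public randomness. Let $Q^h$ be the mechanism used after the history $h$, and put
$$f^0_{h,s}(\varphi,t)=\int Q_s^h(\varphi,y)\,\mathsf K(dy\mid t).$$
Discard symbols with $Q_s^h\equiv0$. Choose $\mu_{h,s}\ge\sup Q_s^h$ with $\sum_s\mu_{h,s}=B$. To keep rare symbols under control, set
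$$\iota=\frac{\eta^2}{Bd},\qquad f_{h,s}=\frac{f^0_{h,s}+\iota\mu_{h,s}}{1+\iota B}.$$
Then $\sum_sf_{h,s}=1$ and
$$\iota\mu_{h,s}/2\le f_{h,s}\le\mu_{h,s},\qquad f^0_{h,s}\le e^{\eta^2/d}f_{h,s}.\tag{13}$$
Replacing $f^0_{h,s}$ by $f_{h,s}$ does not increase $\|\Pi b(f)\|^2/\mathbb E_0f$. After time $k$, append steps with a single symbol, for which $f=1$ and $\mu=B$.

Let $\Omega=\{x:|\|x\|^2-1|\le\eta/2\}$. For $|h|\ge k$, let $W_h$ be the indicator of $\{x\in\Omega:\|x-\hat\theta_k(h)\|^2\le v_*\}$. For shorter histories put $W_h=\sum_sW_{hs}\,\mathcal Gf_{h,s}$. This recursion then holds for all $h$. By (13),
$$\mathbb P\big(\theta\in\Omega,\ \|\hat\theta_k-\theta\|^2\le v_*\big)\le e^{\eta^2k/d}\int W_\emptyset\,g_{0,dI}\le e^{\eta^2k/d+a\Psi(0)}\|W_\emptyset\|_*.\tag{14}$$
Put $F_j=\sup_{|h|\ge j}\|W_h\|_*$. It is finite, because $F_j\le B^kF_k$ and Lemma 3(b) bounds $F_k$.

**Lemma 6.** Let $n=\lceil4\eta^{-2}d\ln d\rceil$. For all $j\ge0$,
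$$F_j\le\exp\big((\Lambda+12B\eta)an/d^2\big)F_{j+n}.$$

**Proof.** Take a history of length at least $j$ as the root $\emptyset$, and index its continuations by $h$. By Lemma 3(a), it suffices to bound $\int W_\emptyset g_{m_0,P_0}$ for balanced $P_0$.

*Step 1: reduction to a cell.* Put $J_0=J(P_0)$, and write $m_0=\kappa u$ with $\kappa\ge0$ and $\|u\|=1$. Use the coordinates $\theta=m_0+J_0^{-1/2}x$. This replaces $f(\varphi,t)$ by $f(\varphi,\varphi^Tm_0+J_0^{-1/2}t)$ and $\Psi$ by $\Psi(\ln J_0+\cdot)$, and it preserves the norms $\|W_h\|_*$. The Gaussian becomes $g_\emptyset=g_{0,P_0}$ with $\operatorname{tr}P_0=d^2$.

By Lemma 4(a) and (d), there are at most $d^2$ cells whose complement contributes a negligible multiple of $\Phi(P_0)F_j$ to the integral. Fix a cell $D$ on which $W_\emptyset$ is not identically zero. On $D$,
$$\|\theta\|^2=(\kappa^2+\rho^2/J_0)(1+O(d^{-0.49})).$$
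Since $W_\emptyset$ vanishes when $\theta\notin\Omega$, we get $|\kappa^2+\rho^2/J_0-1|\le\eta$. Put $G=\mathcal I(\kappa,\rho J_0^{-1/2})/J_0$. Apply Definition 2 with $X=u^T\varphi$ and $Z=\Pi\varphi$. Together with Lemma 1(a) and (9), it gives
$$\sum_s\frac{\|\Pi b(f_{h,s})\|^2}{\mathbb E_0f_{h,s}}\le G\le4B,\qquad\Psi'(\ln J_0)\,G\le\Lambda,\tag{15}$$
where $\Psi$ denotes the original function.

*Step 2: a Gaussian filter.* By (13), $\tilde f=f_{h,s}/\mathbb E_0f_{h,s}$ has mean one and lies in $[0,Cd]$. For unit $z$ and $\|A\|_F=1$, the polynomials $\zeta z^T\varphi$ and $(\zeta^2-1)(\varphi^TA\varphi-\operatorname{tr}A)$ have moments bounded independently of $d$. Hölder's inequality with exponent $2000$ therefore gives $\|b(\tilde f)\|+\|T(\tilde f)\|_F\le d^{0.001}$. Consequently,
$$\mathcal Lf_{h,s}(m)=(1+O(d^{-0.48}))\,\mathbb E_0f_{h,s}\qquad\text{if }\|m\|\le d^{-0.49}.$$
These numbers are positive, and their sum over $s$ is one.

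Start from $(m_\emptyset,P_\emptyset)=(0,P_0)$. As long as $\|m_h\|\le d^{-0.49}$, define a law $\hat{\mathbb P}$ on histories and a filter by
$$\hat{\mathbb P}(s\mid h)=\mathcal Lf_{h,s}(m_h),\qquad\chi=\frac{f_{h,s}}{\hat{\mathbb P}(s\mid h)},\qquad\beta=\Pi b(\chi),$$
$$P_{hs}=P_h+\beta\beta^T,\qquad m_{hs}=m_h+P_{hs}^{-1}\beta.$$
Then $\mathcal L\chi(x)=1+\ell(x)$, where $\ell(x)=\beta^T(x-m_h)$. Write $g_h=g_{m_h,P_h}$ and $\varrho=\beta^TP_h^{-1}\beta$. Completing the square gives
$$g_h\,e^{\ell-\ell^2/2}=(1+\varrho)^{-1/2}e^{\varrho/(2+2\varrho)}g_{hs}\le g_{hs}.\tag{16}$$
Conditionally on $h$, under $\hat{\mathbb P}$,
$$\hat{\mathbb E}\chi=1,\qquad\hat{\mathbb E}\|\chi\|_0^2\le2B,\qquad\|\chi\|_0\le C\sqrt d,$$
$$\hat{\mathbb E}\beta=0,\qquad\hat{\mathbb E}\|\beta\|^2\le G+\eta/2,\qquad\|\beta\|\le2d^{0.001}.$$

*Step 3: stopping.* Index these quantities by the step $i$ along a path, and put $M_i=\sum_{i'\le i}(\chi_{i'}-1)$. Stop after $n$ steps, or as soon as one of the following fails:
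$$\|m_i\|\le d^{-0.49},\quad\sum_{i'\le i}\|\beta_{i'}\|^2\le(G+\eta)n,\quad\sum_{i'\le i}\|\chi_{i'}\|_0\le d^{1.05},\quad\|M_i\|_0\le d^{0.6}.\tag{17}$$
Failure has negligible $\hat{\mathbb P}$-probability. For the last three conditions, apply Lemma 2 to the stopped, centered sums, using the bounds of Step 2. For the first, note that $m_i-m_{i-1}=P_{i-1}^{-1}\beta_i/(1+\varrho_i)$. This is a martingale difference of norm $O(d^{-0.999})$ plus an error $O(d^{-1.997})$, so Lemma 2 applies again.

At a leaf of the stopped tree, each bound in (17) is exceeded by at most one increment. Hence every node satisfies $\operatorname{tr}(P_h-P_0)\le(G+2\eta)n$. By (15), the boundedness of $\Psi''$, and $\det P_h\ge\det P_0$,
$$\Phi(P_h)\le\lambda\,\Phi(P_0),\qquad\lambda:=\exp\big((\Lambda+11B\eta)an/d^2\big)\le d^{C}.\tag{18}$$

*Step 4: domination of the likelihood.* Let $E_h$ be the set of $x\in D$ such that, at every step $i$ of $h$,
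$$|\ell_i(x)|\le d^{-0.4},\qquad|\mathcal R\chi_i(x)|\le d^{-0.7}\|\chi_i\|_0,\qquad|\mathcal RM_i(x)|\le d^{-0.7}\|M_i\|_0.$$
Let $L_h$ be the product of the functions $\mathcal Gf$ along $h$, and put $r_i=\mathcal R\chi_i$. Then $L_h=\hat{\mathbb P}(h)\prod_i(1+\ell_i+r_i)$ and $\sum_ir_i=\mathcal RM_{|h|}$. On $E_h$,
$$\ln(1+\ell_i+r_i)\le\ln(1+\ell_i)+\frac{r_i}{1+\ell_i}\le\ell_i-\tfrac12\ell_i^2+|\ell_i|^3+r_i+2|\ell_ir_i|.$$
By Step 3, the last three terms sum over $i$ to at most $nd^{-1.2}+2d^{-0.1}+4d^{-0.05}\le\ln2$. Iterating (16) yields
$$L_h\,g_\emptyset\le2\hat{\mathbb P}(h)\,g_h\qquad\text{on }E_h.\tag{19}$$

*Step 5: summation.* Expanding the recursion for $W_h$ over the stopped tree gives
$$\int_DW_\emptyset g_\emptyset=\sum_{h\text{ leaf}}\int_{E_h}W_hL_hg_\emptyset+\sum_{h\text{ internal}}\sum_s\int_{E_h\setminus E_{hs}}W_{hs}\,(\mathcal Gf_{h,s})\,L_hg_\emptyset.$$
By (18) and (19), the leaves of depth $n$ contribute at most $2\lambda\Phi(P_0)F_{j+n}$. The earlier leaves contribute a negligible multiple of $\Phi(P_0)F_j$.

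We may assume $F_j>0$. For an internal $h$, the measure $W_{hs}g_h\,dx/(F_j\Phi(P_h))$ is regular by (17). By Lemmas 4(a) and 5, it gives negligible mass to $E_h\setminus E_{hs}$. Moreover, $\mathcal Gf_{h,s}\le\mu_{h,s}$, $\sum_s\mu_{h,s}=B$ and $\sum_{h\text{ internal}}\hat{\mathbb P}(h)\le n$. By (18) and (19), the double sum is also a negligible multiple of $\Phi(P_0)F_j$.

Sum over the cells, and take suprema over the Gaussian and the root. We get $F_j\le2d^2\lambda F_{j+n}+F_j/2$. Since $4d^2\le e^{\eta an/d^2}$, the lemma follows. $\square$

**Theorem 3.** Under Assumptions 1 and 2, let $\tau>0$ and $0<v_*<v(\tau)$. There is $c>0$ such that, for all large $d$, every scheme satisfies
$$\mathbb P\big(\|\hat\theta_{\lfloor\tau d^2\rfloor}-\theta\|^2\le v_*\big)\le e^{-cd}.$$
Consequently,
$$\lim_{d\to\infty}\mathrm{MSE}_d(\tau)=v(\tau).$$

**Proof.** Choose $J_1$ with $1/v(\tau)<J_1<1/v_*$. By Lemma 1(c), there are $\gamma>0$ and a smooth function $\omega\ge0$, compactly supported in $(1,J_1)$, such that
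$$\omega(J)\,(H(J)+\gamma)\le1,\qquad\int\omega>\tau.$$
Put $\Lambda=1/\max_JJ\omega(J)$ and $\Psi(\ln J)=\Lambda\int_0^J\omega$. Then $\Psi'(\ln J)=\Lambda J\omega(J)\in[0,1]$, $\Psi''$ is bounded, and $\Psi(0)=0$.

Condition (9) only concerns $J\in[1,J_1]$. There the admissible pairs $(\kappa,\rho)$ lie in a compact set on which $\rho$ is bounded away from zero. By Lemma 1(a) and (b), they satisfy $\mathcal I(\kappa,\rho)\le H(J)+\gamma$ once $\eta$ is small. So (9) holds. Decrease $\eta$ further until
$$(1-2\eta)/v_*\ge J_1,\qquad\Lambda\int\omega>(\Lambda+14B\eta)\tau.$$

Let $k=\lfloor\tau d^2\rfloor$. Lemma 3(b) gives $F_k\le\exp(-a\Lambda\int\omega)$. Apply Lemma 6 $\lceil k/n\rceil$ times and substitute into (14), using $\eta^2/d\le2\eta a/d^2$. This gives
$$\mathbb P\big(\theta\in\Omega,\ \|\hat\theta_k-\theta\|^2\le v_*\big)\le\exp\Big(-a\Big[\Lambda\int\omega-(\Lambda+14B\eta)\frac{k+n}{d^2}\Big]\Big).$$
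The right side is exponentially small in $d$, and so is $\mathbb P(\theta\notin\Omega)$. The bound is uniform in the public randomness. This proves the first claim, and hence $\liminf_d\mathrm{MSE}_d(\tau)\ge v(\tau)$. Theorem 1 gives the matching upper bound. $\square$

**Remark 2.** Posterior computation, non-threshold quantizers and multiscale searches cannot improve the limit attained by (7). If $\mathsf K(\cdot\mid t)=\mathsf K(\cdot\mid-t)$, then $\xi=0$ at $v=1$. In that case no scheme with $O(d^2)$ messages asymptotically improves on the estimate $0$.

### 3.5 The effect of the privacy on the convergence rate

Taking $c=0$ and $\bar\alpha=1-\underline\alpha=e^\epsilon/(1+e^\epsilon)$ in (6) gives, for the binary class,
$$\mathcal I(v)\ge\frac2\pi(1-p-q)^2\tanh^2(\epsilon/2)\,(\mathbb E|\xi|)^2.\tag{20}$$
Conversely, suppose that $Q_s(z)\le RQ_s(z')$ throughout $\mathcal C$. Since $\xi Z$ is centered, $\|\mathbb E[Q_s\xi Z]\|\le(R-1)\,\mathbb P(S=s)\,\mathbb E(\xi Z_1)_+$. Hence
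$$\mathcal I(v)\le\frac{(R-1)^2}{2\pi}(\mathbb E|\xi|)^2.\tag{21}$$
For $\delta=p=q=0$ and $R=e^\epsilon$, the two bounds agree up to a factor $1+O(\epsilon)$. So for every system (2), one randomized sign bit is optimal among all $(\epsilon,0)$-private messages as $\epsilon\to0$. The quantity $\mathbb E|\xi|$ is an analogue of the $L^1$ information of Duchi and Ruan [11].

**Corollary 1.** Let $y_k=\varphi_k^T\theta+\sigma w_k$, with standard normal $w_k$ and $\sigma\ge0$. There is a constant $\Gamma$, depending only on $\mathcal C$, such that the optimal error $v=v(\tau)$ is determined by
$$\ln\frac1v+\sigma^2\Big(\frac1v-1\Big)=\Gamma\tau.\tag{22}$$
For the binary class, $\Gamma$ is the right side of (6) with $\xi\sim N(0,1)$. For the deterministic system, $v(\tau)=e^{-\Gamma\tau}$.

**Proof.** The variable $\zeta=(Y-\kappa X)/\sqrt{v+\sigma^2}$ is standard normal and independent of $X$, and $\xi=\zeta/\sqrt{v+\sigma^2}$. Mechanisms on $(X,Y,Z)$ correspond to mechanisms on $(X,\zeta,Z)$. Hence $\mathcal I(v)=\Gamma/(v+\sigma^2)$. Now integrate (1). $\square$

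**Corollary 2.** Let $y_k=I_{\{\varphi_k^T\theta\le C_0\}}$, and consider the binary class with $p+q\ne1$. As $\tau\to\infty$:

(a) If $\delta>0$ and $p=q=0$, then $v(\tau)\asymp\tau^{-2}$. This includes the case without privacy.

(b) If $\delta=0$, or if $0<p,q<1$, then $v(\tau)\asymp\tau^{-1}$.

**Proof.** Let $F$ be the standard normal distribution function, and put $\gamma=(C_0-\kappa X)/\sqrt v$. Then $|\xi|$ equals $\phi_1(\gamma)/(\sqrt vF(\gamma))$ when $Y=1$, and $\phi_1(\gamma)/(\sqrt v(1-F(\gamma)))$ when $Y=0$. Thus
$$\mathbb E|\xi|=2\phi_1(C_0),\qquad\mathbb E\xi^2=\frac1v\,\mathbb E\frac{\phi_1(\gamma)^2}{F(\gamma)(1-F(\gamma))}=O(v^{-1/2}).$$
By (20), $H(1)>0$. In case (b), (21) applies with a finite $R$. So $H\asymp1$ and $1/v(\tau)\asymp\tau$.

In case (a), the Cauchy–Schwarz inequality bounds the gain of any bit by $\mathbb E\xi^2$. For a lower bound, send $1$ with probability $\delta$ when $|\gamma|\le1$ and $\xi Z_1>0$, and send $0$ otherwise. This rule satisfies (3). It has $\mathbb P(S=1)\asymp\sqrt v$ and $\mathbb E[\xi Z_1I_{\{S=1\}}]\asymp1$ as $v\to0$. Hence $H(J)\asymp\sqrt J$ and $1/v(\tau)\asymp\tau^2$. $\square$

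**Remark 3.** The cost of privacy depends on the sensor. For linear systems with Gaussian noise or no noise, privacy and tampering only rescale time, through $\Gamma$. For a noiseless binary sensor, they can change the order of the optimal error.

### 3.6 Extension to multi-agent systems

Consider a fixed number $n_0$ of agents that observe the same $\theta$ through independent records. Agent $i$ has its own kernel $\mathsf K_i$ and its own class $\mathcal C_i$ satisfying Assumption 2. Let $\mathcal I_i$ be its gain function. At each time, the agents in turn send one message each about their current records. Each mechanism may depend on all earlier received messages.

**Theorem 4.** The optimal mean-square error after $\lfloor\tau d^2\rfloor$ time steps converges to the solution of
$$v'=-v^2\sum_{i=1}^{n_0}\mathcal I_i(v),\qquad v(0)=1.$$

**Proof.** For the upper bound, let each agent use its own mechanism and independent frames in Algorithm 1. Add the increments (7), and take $I_j$ to be the sum of the gains. The means and covariances in the proof of Theorem 1 add, so that proof applies with $\sum_i\mathcal I_i$.

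For the lower bound, list the $n_0\lfloor\tau d^2\rfloor$ messages in order. Replace $\mathcal I$ by $n_0^{-1}\sum_i\mathcal I_i$, which satisfies Lemma 1 with the largest $B$. In Lemma 6, the first bound of (15) is used only to control the second sum in (17). The agents occur periodically, so the conditional means in that sum total at most $(G+o(1))n$, with $G$ defined from the average. The rest of the proof is unchanged. $\square$

## 4 Numerical Example

The values below are evaluations of (6) and (22), not simulations. Consider the linear system and the target error $v=0.1$.

| $\sigma^2$ | $0$ | $0.1$ | $1$ |
|---|---|---|---|
| Required $\Gamma\tau$ | $2.30$ | $3.20$ | $11.30$ |
| Noise term $\sigma^2(1/v-1)$ alone | $0$ | $0.90$ | $9.00$ |

The second row is what one would predict by using the limiting gain $\Gamma/\sigma^2$ throughout. At low noise it misses most of the cost.

Without privacy or tampering, the threshold $c=0$ in (6) gives $4/\pi^2\approx0.405$, while $c=1/2$ gives about $0.427$. So the sign rule is not optimal. For $\sigma=0$, about $5.4\,d^2$ bits suffice to reach $v=0.1$. With the values $\epsilon=0.2$, $p=0.2$, $q=0.3$ used in [4], and $\delta=0$, the randomized sign rule gives about $1.02\times10^{-3}$. It reaches the same error with about $2.3\times10^3d^2$ bits.

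## 5 Conclusions

We have determined the exact optimal learning curve for identifying a high-dimensional Wiener system from private and tampered bits. A recursive algorithm attains the curve, and no sequential scheme can beat it except with exponentially small probability.

The result is a limit in $d$ at fixed $\tau$, and the proof gives no useful rate of convergence in $d$. It assumes independent Gaussian regressors, an isotropic prior, known flipping probabilities, and one message per record. Regressors with a shift structure, structured priors, and attackers that adapt to the history remain open.
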